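# Which inter-agent couplings make cooperative LQR tractable? A dichotomy over all policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative LQR, three graphs record how the agents are coupled through their dynamics, observations and costs. We classify every fixed triple of graphs with self-loops by the complexity of the control problem it defines. The noise is independent and Gaussian, policies may be nonlinear and history dependent, and the local dimensions are part of the input. We attach a *response set* to each agent and call the triple *signaling-free* if every agent is observed by its whole response set. In that case, for plants that admit a stabilizing structured gain, one Riccati equation per agent gives the optimum, and a near-optimal policy can be learned from polynomially many rollouts. For every other triple, approximating the optimal cost to inverse-polynomial additive accuracy is NP-hard, and efficient learning would imply NP ⊆ BPP. One reduction, with open-loop stable plants, covers every policy class between static gains and all measurable policies. Its main ingredient is a second-order converse for zero-delay transmission over a scalar Gaussian channel at low signal-to-noise ratio, valid for nonlinear codes with feedback.

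## 1. Introduction

Multi-agent reinforcement learning (MARL) often relies on known couplings between agents to make learning efficient. Jing et al. (2024) describe these couplings by a state graph, an observation graph and a cost graph. For the cooperative linear quadratic regulator (LQR), Syed and Bai (2025) use the three graphs to decompose the Q-function of a static gain exactly, which reduces the sample bound for evaluating that gain. They leave the convergence of their policy iteration open, and they note that tractable global solutions are known only for particular information structures. This raises a question that does not depend on the algorithm: *for which coupling graphs can a near-optimal policy be computed or learned efficiently?*

Several sufficient conditions are known. Partial nestedness makes linear policies optimal (Ho and Chu, 1972). Quadratic invariance makes linear synthesis convex (Rotkowitz and Lall, 2006) and is in a precise sense necessary for convexity (Lessard and Lall, 2016). With state feedback over a partial order, the problem splits into Riccati equations (Shah and Parrilo, 2013; Swigart and Lall, 2014; Lamperski and Lessard, 2015), and the solution can be learned (Ye et al., 2021). Special costs can simplify problems outside these classes (Bansal and Başar, 1987; Asghari and Nayyar, 2016).

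The negative results do not give a matching boundary. Witsenhausen (1968) shows that nonlinear policies can be better than linear ones, and Papadimitriou and Tsitsiklis (1986) prove hardness of a discrete version of his problem. Blondel and Tsitsiklis (1997) prove hardness of stabilization by bounded static gains. Löfberg (2026) and Ahmadi et al. (2026) remove the bounds for static output feedback. These hardness theorems restrict the controller or leave the linear Gaussian model, and they do not classify coupling graphs.

We determine the boundary when the graphs have self-loops, the noise is independent and Gaussian, and some structured gain stabilizes the plant. It is given by a condition on all three graphs, which we call being *signaling-free*.

- If the condition holds, the optimum over all policies is explicit and can be learned in polynomial time (Theorems 3.1 and 4.1).
- If it fails, then on those fixed graphs, with growing local dimensions, it is NP-hard to distinguish instances where a static gain attains a given cost from instances where every policy exceeds it by an inverse polynomial (Theorem 5.1).

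The positive side is closely related to the splitting by noise source in Shah and Parrilo (2013). We add a pruning step based on the cost graph, in the spirit of Example 2 of Nayyar and Lessard (2014). The main contribution is the negative side. It must cover structures as weak as three dynamically decoupled agents, one of which relays information between the other two, and it must exclude nonlinear signaling.

That three-agent structure is a problem of zero-delay transmission over a Gaussian channel (Tatikonda et al., 2004; Akyol et al., 2014; Han et al., 2024), whose optimal codes are generally unknown. We work just above the threshold at which transmitting becomes worthwhile. There, every good code sends essentially one linear functional of the source at each step, and choosing these functionals encodes a satisfiability problem.

Section 2 gives the model. Sections 3 and 4 solve and learn the signaling-free case. Section 5 states the dichotomy and its ingredients, Section 6 gives examples, and Section 7 concludes. All proofs are in the appendix.

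*Notation:* We write $|x|_M^2=x^\top Mx$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm of a random vector. The standard Gaussian law is $\gamma$, and $\mathrm{KL}$ is relative entropy.

## 2. Formulation of the cooperative LQR problem

Let $\mathcal V=\{1,\dots,N\}$. Agent $i$ has three index sets $\mathcal I^i_S,\mathcal I^i_O,\mathcal I^i_C\subseteq\mathcal V$, each containing $i$. They are its in-neighborhoods in the graphs $\mathcal G_S,\mathcal G_O,\mathcal G_C$. The dynamics are

$$x_i(t+1)=\sum_{j\in\mathcal I^i_S}\big(A_{ij}x_j(t)+B_{ij}u_j(t)\big)+w_i(t),\qquad x(0)=0,$$

where $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$, and the $w_i(t)$ are independent standard Gaussian vectors. The stage cost is

$$C(x,u)=\sum_i\Big(|x_{\mathcal I^i_C}|^2_{S_i}+|u_{\mathcal I^i_C}|^2_{R_i}\Big)=x^\top Sx+u^\top Ru,\qquad S_i\succeq0,\ R_i\succ0 .$$

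Up to normalization, this is the model of Syed and Bai (2025).

Agent $i$ *observes* $j$ if $j\in\mathcal I^i_O$. A *policy* $\pi$ chooses $u_i(t)$ as a measurable function of $x_{\mathcal I^i_O}(0),\dots,x_{\mathcal I^i_O}(t)$ and of shared randomness independent of the noise. A *static gain* is a policy $u_i(t)=K_ix_{\mathcal I^i_O}(t)$. Define

$$J_T(\pi)=\frac1T\sum_{t=0}^T\mathbb E\,C(x(t),u(t)),\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi),\qquad J_*=\inf_\pi J(\pi).$$

An instance is *$\kappa$-bounded* if:

- $S\succeq I$ and $R\succeq I$;
- the norms of $[A\ B]$, $S$ and $R$ are at most $\kappa$;
- some stabilizing static gain $K_0$ has a cost-to-go matrix $P_0\preceq\kappa I$.

Let $p=N(n_x+n_u)$. For accuracy $\epsilon$, *polynomial* means polynomial in $p$, $\kappa$, $1/\epsilon$ and the bit length of the data. Real numbers are read and sampled to polynomially many bits, and we suppress the resulting exponentially small errors.

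A *learner* knows the graphs, the dimensions, $\kappa$ and $\epsilon$. It may run rollouts from $x(0)=0$ with any centralized inputs, and it sees all states and costs. It returns a policy whose first $T$ steps can be executed in time polynomial in $T$ and the parameters above. A triple of graphs is *efficiently learnable* if some polynomial-time learner achieves the following on every $\kappa$-bounded instance: with probability at least $2/3$, $J_T(\pi)\le J_*+\epsilon$ for all $T$ beyond a polynomial threshold.

## 3. Decomposition of the optimal cost

The value dependence sets of Syed and Bai (2025) follow a local cost backward through $\mathcal G_{SO}=\mathcal G_S\cup\mathcal G_O$. To optimize, we follow a local disturbance forward.

Let $\mathcal D^j$ be the set of agents reachable from $j$ in $\mathcal G_{SO}$, including $j$. Two agents are *linked* if a state edge joins them in either direction, or if both belong to some $\mathcal I^l_C$.

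**Definition 3.1.** The *response set* $\mathcal I^j_\star$ consists of the agents joined to $j$ by a chain of links that stays in $\mathcal D^j$. The triple $(\mathcal G_S,\mathcal G_O,\mathcal G_C)$ is *signaling-free* if, for every $j$, every agent of $\mathcal I^j_\star$ observes $j$.

**Lemma 3.1.** Let $i\in\mathcal I^j_\star$. Then (a) every out-neighbor of $i$ in $\mathcal G_S$ lies in $\mathcal I^j_\star$, and (b) $\mathcal I^i_\star\subseteq\mathcal I^j_\star$.

Let $A^j,B^j,S^j,R^j$ be the restrictions of the four matrices to $\mathcal I^j_\star$. Let $P^j$ and $K^j$ be the Riccati solution and optimal gain of this centralized LQR, and put $L^j=A^j+B^jK^j$. We pad vectors on $\mathcal I^j_\star$ with zeros, and $E_j$ denotes the injection of block $j$. Consider the controller with internal states $\chi^j$, initially zero:

$$\begin{aligned}u(t)&=\sum_jK^j\chi^j(t),\\ \hat w(t)&=x(t+1)-\sum_jL^j\chi^j(t),\\ \chi^j(t+1)&=L^j\chi^j(t)+E_j\hat w_j(t).\end{aligned}\tag{1}$$

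**Theorem 3.1 (Optimal cost decomposition).** For any triple and any $\kappa$-bounded instance, the matrices $P^j$ exist and satisfy $I\preceq P^j\preceq\kappa I$, and

$$J_*\ge\sum_j\operatorname{tr}P^j_{jj}.$$

If the triple is signaling-free, then (1) is a policy and attains this bound.

## 4. Multi-agent structured certainty equivalence

Controller (1) is stable under small model errors, so it can be designed from an estimate. The analysis follows Dean et al. (2020) and Ye et al. (2021). We use the simplest estimator, since the dichotomy needs only a polynomial bound.

**Algorithm 1.**

1. Run $n_0$ independent two-step rollouts with $u(0)=0$ and $u(1)\sim\gamma$. Record $\zeta=(x(1),u(1))$, its cost, and $x(2)$.
2. Recover $S$ and $R$ from the recorded costs by solving linear equations.
3. Let $[\hat A\ \hat B]$ be the average of $x(2)\zeta^\top$, with the blocks outside $\mathcal G_S$ set to zero.
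4. Solve the Riccati equation of the estimated model on each response set, and return (1).

**Theorem 4.1.** Let the triple be signaling-free, let the instance be $\kappa$-bounded, and let $\epsilon,\delta\in(0,1)$. Suppose that $n_0\ge10^4Np^4\kappa^7/(\delta\epsilon^2)$. Then, with probability at least $1-\delta$, Algorithm 1 returns a policy with $J_T(\pi)\le J_*+\epsilon$ for every $T$.

Each Riccati equation is a semidefinite program with an explicitly bounded solution, so it can be solved to the required accuracy in polynomial time.

## 5. Theoretical Analysis

Our main result shows that Sections 3 and 4 cover all tractable triples, under standard complexity assumptions.

**Theorem 5.1 (Dichotomy).** Fix a triple of graphs with self-loops.

**(a)** If it is signaling-free, then on $\kappa$-bounded instances $J_*$ can be computed within $\epsilon$ in polynomial time, and the triple is efficiently learnable.

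**(b)** Otherwise, there is a polynomial-time map from positive 1-in-3 SAT formulas to $\kappa$-bounded instances on these graphs and numbers $J^\circ$ and $\epsilon>0$, such that:

- if the formula is satisfiable, some stabilizing static gain has $J\le J^\circ$;
- if it is not, every policy has $J\ge J^\circ+\epsilon$.

The matrix $A$ is nilpotent. The numbers $p$, $\kappa$, $1/\epsilon$ and the numerators and denominators of all matrix entries are polynomial in the size of the formula.

**(c)** In case (b), the triple is not efficiently learnable unless NP ⊆ BPP. This remains true if the learner need only compete with the best static gain.

A positive 1-in-3 SAT formula is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable of each triple true. Deciding this is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Part (b) therefore gives NP-hardness for every policy class that contains the static gains. Part (c) applies in particular to any polynomial-time version of multi-agent least squares policy iteration.

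The proof goes through the following *transmission problem*. Let

$$z_t=Fz_{t-1}+H\xi_t\in\mathbb R^m,\qquad z_0=0,\qquad FF^\top+HH^\top=I,\qquad\|F\|\le\rho<1,$$

with $\rho>0$, and put $\beta^2=1-\rho^2$. The channel is $y_t=u_t+w_t\in\mathbb R$. All $\xi_t$ and $w_t$ are independent and standard Gaussian. A *code* chooses $u_t$ as any measurable function of $(\xi_1,\dots,\xi_t,w_1,\dots,w_{t-1})$, and $\hat z_t$ as any measurable function of $(y_1,\dots,y_t)$. Write

$$\langle X\rangle=\frac1T\sum_{t=1}^T\mathbb EX_t,\qquad V_T=\inf_{\text{codes}}\big\langle u_t^2+|z_t-\hat z_t|_M^2\big\rangle .$$

Shared randomness does not lower $V_T$, because one can condition on it.

**Theorem 5.2 (Second-order converse).** There is an absolute constant $c$ with the following property. Let $\Lambda=(2m/\beta)^c$, $0<\theta\le1/\Lambda$ and $T\ge\theta^{-3}$. Let $\Pi$ be the orthogonal projector onto a subspace $\mathcal U$. Suppose that $M=W-F^\top WF\succeq0$, where

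$$0\preceq W\preceq(1+\theta)I-\tfrac{\beta^2}4(I-\Pi).$$

Then for every code there are bounded random vectors $k_1,\dots,k_T\in\mathcal U$, with $k_t=0$ for other $t$, such that its cost is at least

$$\operatorname{tr}M+\Big\langle\sum_{s\ge0}(k_t^\top F^sk_{t-s})^2-\frac{|F^\top k_t|^4}{2\beta^2}-\theta|k_t|^2\Big\rangle-\Lambda\theta^{2.01}.\tag{2}$$

The vector $k_t$ plays the role of a linear encoder $u_t=k_t^\top z_t$. The terms with $s\ge1$ charge the code for correlation between its transmissions. Avoiding these charges amounts to finding a functional of the source that is nearly white, and that task is hard.

**Proposition 5.1.** From a positive 1-in-3 SAT formula one can compute in polynomial time a transmission problem and numbers $V^\circ\ge0$, $\epsilon>0$ and $T_{\min}$ with the following properties.

- If the formula is satisfiable, then for some $|k|\le1$ the code $u_t=k^\top z_t$, $\hat z_t=F\hat z_{t-1}+ky_t$ has long-run cost at most $V^\circ$.
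- If it is not, then $V_T\ge V^\circ+8\epsilon$ for all $T\ge T_{\min}$.

Moreover, $F$ is nilpotent, $H$ is diagonal with $H\succeq\beta I$, $\frac{\beta^2}2I\preceq M\preceq2I$, and $V^\circ+8\epsilon\le2m$. The numbers $m,1/\beta,1/\epsilon,T_{\min}$ and all numerators and denominators are polynomially bounded.

Appendix E embeds this problem in every triple that is not signaling-free.

## 6. Examples

**The eight-agent examples of Syed and Bai (2025).** In both examples, every agent of $\mathcal D^j$ observes $j$. Both are therefore signaling-free, and Theorem 3.1 gives their optimal costs over all policies.

**A platoon.** Take decoupled dynamics and $\mathcal I^i_O=\mathcal I^i_C=\{i-1,i\}\cap\mathcal V$. Then $\mathcal I^1_\star=\mathcal V$. The triple is tractable for $N=2$ and hard for every $N\ge3$.

**The role of the cost graph.** In the three-agent platoon, replace $\mathcal I^3_C$ by $\{3\}$. The information structure is unchanged, and it is neither partially nested nor quadratically invariant. The triple is now signaling-free.

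**Strongly connected dynamics.** Every response set equals $\mathcal V$. Removing a single edge between distinct agents from the complete observation graph makes the problem hard.

**Repairing a hard triple.** Add the observation edges $(j,i)$ for all $i\in\mathcal I^j_\star$. This changes no $\mathcal D^j$, so the new triple is signaling-free. Response sets only grow when observation edges are added. Hence this is the unique smallest set of observation edges that achieves the condition.

## 7. Conclusion

For cooperative LQR with independent Gaussian noise, one condition on the three coupling graphs separates problems solved by Riccati equations from problems that are NP-hard even with unrestricted policies. Unless NP ⊆ BPP, the same condition characterizes efficient learning. The hardness result concerns inverse-polynomial additive accuracy and growing local dimensions. It does not address constant-factor approximation or networks of scalar agents. On the tractable side, the optimal controller uses memory, and we make no claim about the best static gain.

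# Appendix

## A. Proofs of Lemma 3.1 and Theorem 3.1

**Lemma 3.1.** A state out-neighbor of $i$ lies in $\mathcal D^j$ and is linked to $i$, which gives (a). For (b), note that $\mathcal D^i\subseteq\mathcal D^j$ and concatenate the chains of links. ∎

**Theorem 3.1.** No link joins $\mathcal I^j_\star$ to $\mathcal D^j\setminus\mathcal I^j_\star$. This gives a *restriction property*: if a noise-free trajectory $(x,u)$ is supported on $\mathcal D^j$, then its restriction to $\mathcal I^j_\star$ is a trajectory of $(A^j,B^j)$ with no larger cost.

Start from a state $x$ supported on $\mathcal I^j_\star$ and apply $K_0$. The trajectory stays in $\mathcal D^j$, so its restriction has total cost at most $\kappa|x|^2$. Since $S^j,R^j\succeq I$, the restricted LQR has a stabilizing Riccati solution with $I\preceq P^j\preceq\kappa I$. Its $h$-stage value matrices $P^j(h)$ increase to $P^j$.

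Take any policy with $J_T<\infty$. For $j\in\mathcal V$ and $0\le s<T$, set

$$X^{j,s}(t)=\mathbb E[x(t)w_j(s)^\top],\qquad U^{j,s}(t)=\mathbb E[u(t)w_j(s)^\top].$$

For $t>s$, the columns form noise-free trajectories starting from $X^{j,s}(s+1)=E_j$. The states and controls outside $\mathcal D^j$ are independent of $w_j$, so these trajectories are supported on $\mathcal D^j$. The noise coordinates are orthonormal in $L^2$. Bessel's inequality and the restriction property give

$$TJ_T\ge\sum_{j,s}\sum_{t=s+1}^T\Big(\|S^{1/2}X^{j,s}(t)\|_F^2+\|R^{1/2}U^{j,s}(t)\|_F^2\Big)\ge\sum_j\sum_{h=1}^T\operatorname{tr}P^j(h)_{jj}.$$

Dividing by $T$ and letting $T\to\infty$ proves the lower bound.

In (1) we have $\sum_j\chi^j=x$ identically. By Lemma 3.1(a), $\sum_jL^j\chi^j=Ax+Bu$, so $\hat w=w$. The processes $\chi^j$ are therefore independent and centered, and the cost is $\sum_j\operatorname{tr}P^j_{jj}$.

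It remains to check the information constraint. Agent $i$ needs those $\chi^j$ for which $i\in\mathcal I^j_\star$. Updating such a $\chi^j$ requires $x_j$, which $i$ observes, and those $\chi^k$ for which $j\in\mathcal I^k_\star$. By Lemma 3.1(b), these $k$ also satisfy $i\in\mathcal I^k_\star$. So agent $i$ can maintain every internal state it needs. ∎

## B. Proof of Theorem 4.1

Write $\Theta=[A\ B]$. The vector $\zeta$ is standard Gaussian and $n_0\ge p^2$, so $S$ and $R$ are recovered almost surely. The matrix $x(2)\zeta^\top$ has mean $\Theta$, and each entry has variance at most $2\kappa^2+1$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\hat\Theta-\Theta\|\le\Delta:=2p\kappa/\sqrt{n_0\delta}.$$

Put $h=6\sqrt N\kappa^{3/2}$. The choice of $n_0$ gives $8h\Delta\le\epsilon/(p\kappa)$, and in particular $\Delta\le1/(6\kappa)$. For $u=K_0x$,

$$|\hat Ax+\hat Bu|^2_{P_0}\le|x|^2_{P_0}-C(x,u)+3\kappa\Delta|(x,u)|^2\le|x|^2_{P_0}-\tfrac12C(x,u).$$

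Thus $K_0$ stabilizes the estimated model with cost-to-go matrix at most $2\kappa I$. Appendix A then applies to that model with $2\kappa$ in place of $\kappa$.

In either model, the Riccati value along a noise-free optimal trajectory contracts by a factor of at most $1-1/(2\kappa)$ per step. Let $\Phi$ and $\hat\Phi$ be the nominal maps from $w$ to $(x,u)$. Summing their impulse responses shows that both have $\mathcal H_\infty$ norm at most $h$.

When the estimated controller runs on the true plant, $(x,u)=\hat\Phi\hat w$ and $\hat w=w+(\Theta-\hat\Theta)\hat\Phi\hat w$. By the small-gain theorem, $J(\pi)\le(1-h\Delta)^{-2}\hat J_*$. Exchanging the two models gives $\hat J_*\le(1-h\Delta)^{-2}J_*$. Since $J_*\le p\kappa$,

$$J(\pi)\le(1+8h\Delta)J_*\le J_*+\epsilon .$$

A stable time-invariant loop started at zero has nondecreasing expected stage cost, so $J_T(\pi)\le J(\pi)$. ∎

## C. Proof of Theorem 5.2

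We first show that an almost lossless use of a weak channel has an almost linear decoder. The argument is a quantitative relative of the characterization of laws with Gaussian conditionals (Arnold et al., 1999).

**Lemma C.1.** Let $\xi\sim\gamma$ in $\mathbb R^m$. Let $u$ be a centered random variable of variance $P\le1$, arbitrarily coupled to $\xi$. Let $y=u+w$, with $w$ standard Gaussian and independent of $(\xi,u)$. Put $\mu(y)=\mathbb E[\xi\mid y]$ and $g=\mathbb E|\mu|^2$. Then $g\le P$ and, with $\alpha=P+\sqrt{P-g}$,

$$\min_{k}\mathbb E|\mu(y)-ky|^2=O\big(\sqrt{mP}\,\alpha^{4/5}\big).$$

*Proof.* Let $\phi$ be the standard normal density and $f$ the density of $y$. Relative to $\mathrm{law}(\xi,u)\otimes dy$, the triple $(\xi,u,y)$ has density $\phi(y-u)$. Compare it with the probability density

$$f(y)\exp\big(\mu(y)^\top\xi-|\mu(y)|^2/2\big).$$

Let $d_1$ be the relative entropy of the first density with respect to the second, and let $d_2=\mathrm{KL}(f\|\phi)$. Direct computation gives $d_1+d_2=(P-g)/2$. In particular, $g\le P$.

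For fixed $(\xi,u)$, let $a$ and $b$ be the square roots of the two densities, as elements of $L^2(dy)$. Squared Hellinger distance is at most relative entropy, so $\mathbb E\|a-b\|^2\le d_1$ and $\|\sqrt f-\sqrt\phi\|^2\le d_2$. Since $\mathbb E\mu=0$, Jensen's inequality gives $\int b\sqrt f\ge e^{-g/4}\ge1-P/4$. Also $\int a\sqrt\phi=e^{-u^2/8}$. Therefore

$$1-e^{-u^2/8}\le P/4+\|a-b\|+\sqrt{d_2},$$

and hence $\mathbb E\min(u^4,1)=O(\alpha^2)$.

Let $\mathcal B=\{|u|>1\}$. By Hölder's inequality,

$$b_0:=\|\xi1_{\mathcal B}\|_2\le\|\xi\|_{10}\Pr(\mathcal B)^{2/5}=O(\sqrt m\,\alpha^{4/5}).$$

Jensen's inequality also gives $f\ge e^{-P/2}\phi$, so $\nu^2:=\int|\mu|^2\phi\le e^{P/2}g$. Expand $e^{uy-u^2/2}$ in Hermite polynomials. For $|u|\le1$ this gives

$$\int\mu(y)\phi(y-u)\,dy=\mu_0+\mu_1u+r(u),$$

where $|\mu_0|,|\mu_1|\le\nu$ and $|r(u)|\le\nu(e^{u^2}-1-u^2)^{1/2}\le\nu u^2$.

Let $K=\mathbb E[\xi u]$, so that $|K|^2\le P$. We have $|\mathbb E[\xi1_{\mathcal B^c}]|\le b_0$ and $|\mathbb E[\xi u1_{\mathcal B^c}]|\le|K|+b_0$. Splitting $g=\mathbb E[\xi^\top\mu(y)]$ over $\mathcal B$ and $\mathcal B^c$ yields

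$$g\le\sqrt g\,b_0+\nu\big(|K|+2b_0+O(\sqrt m\,\alpha)\big).$$

Thus $\sqrt g\le|K|+O(\sqrt m\,\alpha^{4/5})$. The minimum in the lemma equals $g-|K|^2/(1+P)\le g-|K|^2+P^2$. The claim follows because $\sqrt g+|K|\le2\sqrt P$. ∎

We use two published inequalities.

- **Entropy contraction** (Gross, 1975). If $\xi\sim\gamma$ is independent of $e$, then $\mathrm{KL}(\rho e+\beta\xi\,\|\,\gamma)\le\rho^2\,\mathrm{KL}(e\,\|\,\gamma)$.
- **Transportation** (Talagrand, 1996). Every random vector $e$ can be coupled to some $\xi\sim\gamma$ with $\mathbb E|e-\xi|^2\le2\,\mathrm{KL}(e\,\|\,\gamma)$.

In the rest of this appendix, $\tilde O$ hides a factor $(2m/\beta)^{O(1)}$ with an absolute exponent. Taking $c$ large ensures that $\theta\le\beta^2/2$ and that $\theta$ is below any fixed absolute constant. We may assume that the cost is at most $\operatorname{tr}M$, since otherwise $k_t=0$ works. We may also take $\hat z_t=\mathbb E_tz_t$, where $\mathbb E_t$ conditions on $y_1,\dots,y_t$.

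**Step 1: the cost.** Define

$$\Delta_t=\hat z_t-F\hat z_{t-1},\qquad G_t=\mathbb E_{t-1}\Delta_t\Delta_t^\top,\qquad g_t=\operatorname{tr}G_t,\qquad g_t^\perp=\operatorname{tr}(I-\Pi)G_t .$$

Let $P_t=\operatorname{Var}_{t-1}(u_t)$ and $\Gamma_t=I-\operatorname{Cov}_t(z_t)$, and write $\mathcal F\Gamma=F\Gamma F^\top$. The law of total covariance gives

$$\mathbb E_{t-1}\Gamma_t=\mathcal F\Gamma_{t-1}+G_t.\tag{3}$$

We have $\Gamma_0=I$ and $\mathbb E\Gamma_T\succeq0$. Telescoping with $M=W-F^\top WF$ gives $\langle\operatorname{tr}M\Gamma\rangle\le\langle\operatorname{tr}WG\rangle+2m/T$. Hence

$$0\ge\text{cost}-\operatorname{tr}M\ge\langle P-g\rangle-\theta\langle g\rangle+\tfrac{\beta^2}4\langle g^\perp\rangle-2m/T.\tag{4}$$

**Step 2: entropy balance.** Let $D_t$ be the relative entropy, with respect to $\gamma$, of the law of $z_t-\hat z_t$ given $y_1,\dots,y_t$. Define $D_t^-$ in the same way for $z_t-F\hat z_{t-1}$ given $y_1,\dots,y_{t-1}$. Then $D_1^-=\tilde O(1)$.

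Let $I_t$ be the mutual information between $z_t$ and $y_t$ given the realized past outputs. Writing relative entropy as a second moment minus a differential entropy gives $\mathbb E_{t-1}D_t=D_t^-+I_t-g_t/2$. Also $I_t\le\frac12\log(1+P_t)$. With $\psi(P)=P-\log(1+P)$, we obtain

$$P_t-g_t\ge\psi(P_t)+2\mathbb E_{t-1}D_t-2D_t^-.\tag{5}$$

The map $e\mapsto Fe+H\xi$ is the map $e\mapsto\rho e+\beta\xi$ followed by a Gaussian kernel that preserves $\gamma$. So $D^-_{t+1}\le\rho^2D_t$. By induction, all these entropies have finite expectation.

Let $\varphi(\Gamma)=-\operatorname{tr}\Gamma-\log\det(I-\Gamma)$. For a centered law with covariance $I-\Gamma$, the relative entropy to $\gamma$ equals $\varphi(\Gamma)/2$ plus the relative entropy to $\mathcal N(0,I-\Gamma)$. By data processing, the second term cannot increase under the same map. Thus

$$\varphi(\Gamma_t)\le2D_t,\qquad2(D_t-D^-_{t+1})\ge\max\big\{2\beta^2D_t,\ \varphi(\Gamma_t)-\varphi(\mathcal F\Gamma_t)\big\}.\tag{6}$$

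Averaging (5) gives

$$\langle P-g\rangle\ge\langle\psi(P)\rangle+2\langle D_t-D^-_{t+1}\rangle-\tilde O(\theta^3).\tag{7}$$

**Step 3: a priori bounds.** By (5),

$$g_t\le\log(1+P_t)+2D_t^-\le\sqrt{2\psi(P_t)}+2D_t^-.$$

Combining this with (4), (6) and (7),

$$\langle\psi(P)\rangle+2\beta^2\langle D\rangle+\tfrac{\beta^2}4\langle g^\perp\rangle\le\theta\sqrt{2\langle\psi(P)\rangle}+2\theta\langle D\rangle+\tilde O(\theta^3).$$

So $\langle\psi(P)\rangle$, $\langle D\rangle$, $\langle D^-\rangle$ and $\langle g^\perp\rangle$ are $\tilde O(\theta^2)$, and $\langle g\rangle=\tilde O(\theta)$. By (4), $\langle P-g\rangle\le\tilde O(\theta^2)$.

Set $Z_t=P_t-g_t+4D_t^-+g_t^\perp$, which is known at time $t-1$. Then $\langle Z\rangle=\tilde O(\theta^2)$, and (5) gives

$$Z_t\ge\psi(P_t)+2D_t^-+g_t^\perp,\qquad|P_t-g_t|\le Z_t,\qquad g_t\le\sqrt{2Z_t}+Z_t.$$

**Step 4: one direction per step.** Let $\sigma=\theta^{0.99}$, and call step $t$ *good* if $Z_t\le\sigma^2$. On a bad step, set $k_t=0$. On a good step, put $\tilde y_t=y_t-\mathbb E_{t-1}y_t$ and

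$$k_t=\Pi\,\mathbb E_{t-1}[\Delta_t\tilde y_t]/(1+P_t).$$

The vector $k_t$ is known at time $t-1$. On a good step, $P_t\le2\sigma$ and $|k_t|^2\le g_t\le3\sigma$.

Condition on a past for which step $t$ is good. By the transportation inequality, $e=z_t-F\hat z_{t-1}$ can be coupled to some $\xi\sim\gamma$ with $\|e-\xi\|_2\le\sigma$. Sample $\xi$ given $e$ using fresh randomness, so that $w_t$ stays independent of $(\xi,u_t)$.

Then $\mu=\mathbb E[\xi\mid\tilde y_t]$ satisfies $\|\Delta_t-\mu\|_2\le\sigma$, and hence $P_t-\|\mu\|_2^2=O(\sigma^{3/2})$. Lemma C.1 applies with $\alpha=O(\sigma^{3/4})$. It shows that $\mu$, and therefore $\Delta_t$, is within $\tilde O(\sigma^{0.55})$ in $L^2$ of a linear function of $\tilde y_t$. Since $\|(I-\Pi)\Delta_t\|_2\le\sigma$, we obtain $\|\Delta_t-k_t\tilde y_t\|_2=\tilde O(\sigma^{0.55})$. On good steps, therefore,

$$\|G_t-k_tk_t^\top\|_F+\big|P_t-|k_t|^2\big|=\tilde O(\sigma^{1.05}).\tag{8}$$

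On bad steps, $g_t\le3Z_t/\sigma$. Using $\psi(P)\ge\max\{0,P^2/2-P^3/3\}$, we conclude that

$$\langle\psi(P)\rangle-\theta\langle g\rangle\ge\big\langle\tfrac12|k_t|^4-\theta|k_t|^2\big\rangle-\tilde O(\theta^{2.01}).\tag{9}$$

**Step 5: interaction between steps.** Let $\tau=\theta^{0.9}$. For $t\ge1$, let $\Gamma'_t=\Gamma_t$ if $\|\Gamma_t\|_F\le\tau$, and let $\Gamma_t'=0$ otherwise. Put $\Gamma'_0=0$.

Each eigenvalue $x$ of $\Gamma_t$ contributes at least $\min(x^2,|x|)/4$ to $\varphi(\Gamma_t)$. By (6), $\|\Gamma_t-\Gamma'_t\|_F\le8mD_t/\tau$, and the average of this bound is $\tilde O(\theta^{1.1})$. Define

$$q(\Gamma)=\tfrac12\|\Gamma\|_F^2-\tfrac12\|\mathcal F\Gamma\|_F^2\ \ge\ \tfrac{\beta^2}2\|\Gamma\|_F^2.$$

Taylor expansion in (6) gives

$$2(D_t-D^-_{t+1})\ge q(\Gamma'_t)-O(\tau^3).\tag{10}$$

When $\Gamma'_t=0$, this holds because the left side is nonnegative.

Let $\bar\Gamma_0=0$ and $\bar\Gamma_t=\mathcal F\bar\Gamma_{t-1}+k_tk_t^\top$. This matrix is positive semidefinite, is known at time $t-1$, and has norm $\tilde O(\sigma)$. Put $Y_t=\Gamma'_t-\bar\Gamma_t$. By (3),

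$$\mathbb E_{t-1}Y_t=\mathcal FY_{t-1}+(G_t-k_tk_t^\top)+\mathcal R_t,$$

where $\mathcal R_t=\mathcal F(\Gamma_{t-1}-\Gamma'_{t-1})-\mathbb E_{t-1}(\Gamma_t-\Gamma'_t)$ satisfies $\langle\|\mathcal R\|_F\rangle=\tilde O(\theta^{1.1})$.

Expand $q(\bar\Gamma_t+Y_t)$, and shift the time index by one in the terms containing $\mathcal F\bar\Gamma_t$. The shift costs $\tilde O(1/T)$, and we obtain

$$\begin{aligned}\langle q(\Gamma')\rangle\ge{}&\Big\langle\tfrac12|k_t|^4+\sum_{s\ge1}(k_t^\top F^sk_{t-s})^2\Big\rangle+\big\langle k_t^\top(\mathcal FY_{t-1})k_t+q(Y_t)\big\rangle\\&+\big\langle\operatorname{tr}\bar\Gamma_t(G_t-k_tk_t^\top)+\operatorname{tr}\bar\Gamma_t\mathcal R_t\big\rangle-\tilde O(\theta^3).\end{aligned}$$

For the second average, use

$$k_t^\top(\mathcal FY_{t-1})k_t\ge-\frac{|F^\top k_t|^4}{2\beta^2}-\frac{\beta^2}2\|Y_{t-1}\|_F^2.$$

Since $Y_0=0$, the average of the last term is absorbed by $\langle q(Y)\rangle$.

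In the third average, $\operatorname{tr}\bar\Gamma_t(G_t-k_tk_t^\top)$ is nonnegative on bad steps. On good steps it is at least $-\tilde O(\sigma^{2.05})$ by (8). The remaining term has average size $\tilde O(\sigma\theta^{1.1})$.

Both errors, and the error $\tau^3$ in (10), are $\tilde O(\theta^{2.01})$. Substituting these bounds and (9) into (7) and (4) proves (2). ∎

## D. Proof of Proposition 5.1

**Quadratic forms.** Let the formula have $n-1$ variables. For $v=(v^0,\dots,v^{n-1})$, consider the form $(v^i)^2-(v^0)^2$ for each variable and the form $\frac12v^0(v^0+v^i+v^j+v^l)$ for each clause. Call their symmetric matrices $Q_1,\dots,Q_r$. Each has norm at most one.

A satisfying assignment gives a common zero with $v^0=1$ and $v^i=\pm1$. If the formula is unsatisfiable, then

$$\sum_q|v^\top Q_qv|\ge|v|^2/(8n)\quad\text{for all }v.\tag{11}$$

Indeed, suppose a unit vector makes every form at most $1/(8n)$ in absolute value. Then $(v^0)^2\ge7/(8n)$, so each ratio $v^i/v^0$ is within $1/7$ of a sign $\sigma_i$. For each clause, $|1+\sigma_i+\sigma_j+\sigma_l|\le2/7+3/7<1$. So exactly one of the three signs is positive, and the formula is satisfiable.

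**The instance.** Put

$$\ell=2^{13}n^3r^2,\qquad s_q=r\ell+q,\qquad L=2r\ell^2,\qquad\lambda=1/(10L^2).$$

The lags $js_q$, for $1\le j<\ell$ and $1\le q\le r$, are at most $L$. They are distinct because $0<jq<r\ell$. For $1\le s\le L$, let $C_s=Q_q$ if $s$ is such a lag $js_q$, and let $C_s=0$ otherwise.

Let $h=1/(3L)$, $\rho=(1-h^2)/(1+h^2)$ and $\beta=2h/(1+h^2)$. Then $\rho^{2L}\ge1/2$ and $\beta^{-2}\le3L^2$. The source has blocks $z^{(0)},\dots,z^{(L)}\in\mathbb R^n$, with

$$Fz=(0,\rho z^{(0)},\dots,\rho z^{(L-1)}),\qquad H=\operatorname{diag}(I,\beta I,\dots,\beta I).$$

Let $\mathcal U$ be the range of $k(v)=(v,\lambda C_1v,\dots,\lambda C_Lv)$. It is the kernel of the map $Ez=(z^{(s)}-\lambda C_sz^{(0)})_{s=1}^L$. Since $I\preceq EE^\top\preceq2I$, we have $I-\Pi\preceq E^\top E\preceq2I$. Set

$$W=(1+\theta)I-\tfrac{\beta^2}4E^\top E,\qquad M=W-F^\top WF.$$

Then $\frac{\beta^2}2I\preceq M\preceq2I$. Choose a polynomially large integer $1/\theta$ with $\Lambda\theta^{0.01}\le\lambda^2/50$, and define

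$$T_{\min}=\theta^{-3},\qquad\epsilon=\lambda^2\theta^2/50,\qquad V^\circ=\operatorname{tr}M-\theta^2/4+\epsilon.$$

Theorem 5.2 applies, and the size bounds in the proposition hold. We have $F^{L+1}=0$, and for $1\le s\le L$,

$$k(v)^\top F^sk(v')=\rho^s\Big(\lambda\,v^\top C_sv'+\lambda^2\sum_{j=1}^{L-s}v^\top C_{j+s}C_jv'\Big).\tag{12}$$

**Satisfiable formulas.** Let $k=k(v)$ for a common zero $v$, scaled so that $|k|^2=\theta/2$. By (12), the numbers $r_s=k^\top F^sk$ satisfy $|r_s|\le L\lambda^2|k|^2$ for $s\ge1$.

In steady state, $\mathbb Ez_tz_{t-s}^\top=F^s$ and $\hat z_t=\sum_sF^sky_{t-s}$. Using $\sum_s(F^s)^\top MF^s=W$ and $Wk=(1+\theta)k$, we find

$$\mathbb Ez_t^\top M\hat z_t=(1+\theta)|k|^2,\qquad\mathbb E|\hat z_t|_M^2=(1+\theta)\Big(|k|^2+|k|^4+2\sum_{s\ge1}r_s^2\Big).$$

The cost is therefore

$$\operatorname{tr}M-\theta|k|^2+(1+\theta)\Big(|k|^4+2\sum_{s\ge1}r_s^2\Big)\le\operatorname{tr}M-\frac{\theta^2}4+\frac{\theta^3}4+L^3\lambda^4\theta^2\le V^\circ.$$

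**Unsatisfiable formulas.** Take the vectors $k_t=k(v_t)$ of Theorem 5.2. They satisfy $|v_t|^2\le|k_t|^2\le2|v_t|^2$ and $|F^\top k_t|^2\le L\lambda^2|k_t|^2$. Put

$$\bar P=\langle|k_t|^2\rangle,\qquad\Sigma=\Big\langle\sum_{s=1}^L(v_t^\top C_sv_{t-s})^2\Big\rangle.$$

By (12) and the inequality $(x+y)^2\ge x^2/2-y^2$, the average in (2) is at least

$$(1-3L^4\lambda^4)\langle|k_t|^4\rangle+\tfrac{\lambda^2}4\Sigma-\theta\bar P.\tag{13}$$

The directions $v_t$ may change with time, so (11) does not bound $\Sigma$ directly. We use the rank argument behind the bound of Welch (1974). Fix $q$ and put $a_t=|v_t^\top Q_qv_t|$. For each integer $t$, the matrix

$$X_t=\big(v_{t+is_q}^\top Q_qv_{t+js_q}\big)_{0\le i,j<\ell}$$

has rank at most $n$. The sum of the absolute values of its diagonal entries is at most its nuclear norm. Hence $\big(\sum_ia_{t+is_q}\big)^2\le n\|X_t\|_F^2$.

Sum over $t$. At most $T+L\le2T$ values contribute, so the Cauchy–Schwarz inequality gives

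$$\frac{\ell^2}{2T}\Big(\sum_ta_t\Big)^2\le n\ell\sum_t\Big(a_t^2+2\sum_{j=1}^{\ell-1}(v_t^\top Q_qv_{t-js_q})^2\Big).$$

Take expectations, sum over $q$, and use Jensen's inequality and (11). This yields

$$\Sigma\ge\frac\ell{4nr}\Big(\frac{\bar P}{16n}\Big)^2-\frac r2\langle|k_t|^4\rangle=8r\bar P^2-\frac r2\langle|k_t|^4\rangle.$$

Insert this in (13). The coefficient of $\langle|k_t|^4\rangle$ stays positive, $\langle|k_t|^4\rangle\ge\bar P^2$, and $3L^4\lambda^4=0.03\lambda^2$. So (13) is at least

$$(1+\lambda^2)\bar P^2-\theta\bar P\ge-\frac{\theta^2}{4(1+\lambda^2)}\ge-\frac{\theta^2}4+10\epsilon.$$

Since $\Lambda\theta^{2.01}\le\epsilon$, Theorem 5.2 gives $V_T\ge V^\circ+8\epsilon$. ∎

## E. Proof of Theorem 5.1

Part (a) follows from Theorems 3.1 and 4.1. Suppose that the triple is not signaling-free, and take the transmission problem of Proposition 5.1.

**Step 1: two chains of agents.** Choose an agent $a$ whose response set contains an agent that does not observe $a$. Let $a=b_0,b_1,\dots,b_e=b$ be a shortest chain of links in $\mathcal D^a$ that ends at such an agent. Then $b_0,\dots,b_{e-1}$ all observe $a$.

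Say that $i$ *feeds* $i'$ if some agent $j$ observes $i$ and belongs to $\mathcal I^{i'}_S$. Because of the self-loops, every edge of $\mathcal G_{SO}$ is of this kind. So there is a shortest feeding chain $a=a_0,a_1,\dots,a_d$ that ends in $\mathcal I^b_O$, and $1\le d<N$. Let $j_l$ be an agent through which $a_{l-1}$ feeds $a_l$. Minimality gives:

$$j_l\text{ observes none of }a_0,\dots,a_{l-2},\qquad b\text{ observes none of }a_0,\dots,a_{d-1}.\tag{14}$$

The feeding chain will carry the channel. The chain of links will charge $b$ for its estimation error.

**Step 2: the instance.** Let $\Omega$ and $1/\eta$ be large integers, chosen below. Every state coordinate receives its own unit noise, which we omit from the updates.

- *Source.* Agent $a$ holds $H^{-1}z$, with dynamics matrix $H^{-1}FH$. It also holds a delay line $h_1^+=\Omega z$ and $h_l^+=h_{l-1}$ for $2\le l\le d$.
- *Channel.* For $1\le l\le d$, agent $a_l$ holds a scalar $y^l$. Its update is $(y^l)^+=\zeta_l$, where $\zeta_l$ is a scalar control of $j_l$.
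- *Memory.* Agent $b$ holds $s\in\mathbb R^m$, whose next value is a control of $b$.
- *Estimates.* Each $b_l$ has a control $q_l\in\mathbb R^m$. Put $\delta_0=q_0-h_d/\Omega$ and $\delta_l=q_l-q_{l-1}$ for $1\le l\le e$.

The intended stage cost is

$$c^\circ=\zeta_d^2+\Omega\sum_{l<e}|\delta_l|^2+|\delta_e|_M^2 .$$

The term $\zeta_d^2$ is local to $j_d$. If $b_{l-1}$ and $b_l$ lie in a common $\mathcal I^i_C$, we put the term for $\delta_l$ in $R_i$.

Otherwise a state edge joins them, and we place a *meter* $r_l^+=\eta\delta_l$ at its head. For $\delta_0$ we place a meter at $a$. A meter is charged $\eta^{-2}$ times the quadratic form intended for $\delta_l$. In expectation this gives the intended term, one step later, plus a known constant. Let $c_0$ be the sum of these constants.

Finally, pad all agents to equal dimensions with pure-noise states and ineffective controls, and add $\Omega^{-3}I$ to every $S_i$ and $R_i$. The instance respects the three graphs, and every policy satisfies

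$$J_T\ge c_0+\frac1T\sum_{t=0}^{T-1}\mathbb Ec^\circ(t).\tag{15}$$

**Step 3: satisfiable formulas.** Take $k$ from Proposition 5.1 and use the following static gain.

- Set $q_0=\dots=q_{e-1}=h_d/\Omega$.
- Set $\zeta_1=\Omega k^\top z$ and $\zeta_l=y^{l-1}$ for $l\ge2$, except that the expression for $\zeta_d$ is divided by $\Omega$.
- Agent $b$ sets $q_e=s/\Omega+ky^d$ and writes $\Omega Fq_e$ to $s$.

Each agent uses only states that it observes, and the closed loop is nilpotent. The gain implements the linear code of Proposition 5.1 with delay $d$, up to independent noises scaled by $1/\Omega$. These noises and the terms $\Omega^{-3}I$ add at most $\operatorname{poly}(m,N,1/\beta)/\Omega$ to the cost. For polynomially large $\Omega$,

$$J\le J^\circ:=c_0+V^\circ+\epsilon .$$

**Step 4: from a policy to a code.** A general policy could signal through the meters. We remove this possibility by a change of measure on a finite window. Choose a polynomially large integer $T_0\ge\max\{T_{\min},8mN/\epsilon\}$, and put $T_1=T_0+d+1$.

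Fix any policy and any time $t_0$. Let $\mathbb P$ be the joint law of the shared randomness and the trajectory up to time $t_0+T_0+d$. Let $\mathbb Q$ be the law when the meter inputs $\eta\delta_l$ are replaced by zero from time $t_0$ on. For $1\le t\le T_0$, define

$$\begin{aligned}z_t&=z(t_0+t)-F^tz(t_0),&u_t&=\zeta_d(t_0+t+d-1),\\y_t&=y^d(t_0+t+d),&\hat z_t&=q_e(t_0+t+d)-F^tz(t_0).\end{aligned}$$

Let $\xi_t$ be the noise entering $z(t_0+t)$, and let $w_t$ be the noise entering $y_t$. Collect all other randomness in $\omega$.

Under $\mathbb Q$, the meters and the padding are functions of $\omega$. By (14) and induction on $\tau$, the register $y^l(\tau)$ depends on $\xi_t$ only if $t_0+t\le\tau-l$. Likewise, $s(\tau)$ depends on $\xi_t$ only if $t_0+t\le\tau-d$. Hence $u_t$ is a function of $(\omega,\xi_1,\dots,\xi_t,w_1,\dots,w_{t-1})$.

By (14), agent $b$ sees only $y^d$, $s$, meters and padding. Hence $\hat z_t$ is a function of $(\omega,y_1,\dots,y_t)$. Under $\mathbb Q$, these variables therefore form a code with shared randomness $\omega$.

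We now truncate this code at a level $R_0$. Let $[\cdot]$ be the projection onto $\{|z|_M\le R_0\}$ in the $M$-norm. The encoder sends zero whenever $|u_t|>R_0^3$, and the decoder applies $[\cdot]$ to its output. Let $\mathcal B=\{\max_t|u_t|>R_0^3\}$. The total cost of the truncated code is pathwise at most

$$\Psi=\sum_{t=1}^{T_0}\Big(\min(u_t^2,R_0^6)+|z_t-[\hat z_t]|_M^2+1_{\mathcal B}\,(|z_t|_M+R_0)^2\Big).$$

Consequently,

$$\mathbb E_{\mathbb Q}\Psi\ge T_0V_{T_0}.\tag{16}$$

Under both laws, $z_t$ is centered Gaussian with covariance at most $I$. So under both laws $\|\Psi\|_2=O(T_0(R_0^6+m))$, whatever the policy.

**Step 5: comparison with the true cost.** Let $\mathcal C=\sum_{\tau=t_0}^{t_0+T_1-1}\mathbb E_{\mathbb P}c^\circ(\tau)$ and $\alpha=\epsilon/(16m)$. We claim that, for polynomially large $\Omega$, $R_0$ and $1/\eta$ that do not depend on the policy,

$$\mathbb E_{\mathbb Q}\Psi\le(1+\alpha)\mathcal C+\alpha.\tag{17}$$

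Assume that $\mathcal C<\infty$. There are four errors to control.

1. *The chain of estimates.* With $\tau=t_0+t+d$, we have
$$z_t-\hat z_t=\big(z(\tau-d)-h_d(\tau)/\Omega\big)-\sum_{l=0}^e\delta_l(\tau).$$
The first term has second moment $md/\Omega^2$. The second moments of the terms with $l<e$, summed over the window, are at most $\mathcal C/\Omega$.

2. *The decoder truncation.* Projection is nonexpansive, so $|z_t-[\hat z_t]|_M\le|z_t-\hat z_t|_M+(|z_t|_M-R_0)_+$. The last term has second moment $O(m^2/R_0^2)$.

3. *The encoder truncation.* We have $\mathbb P(\mathcal B)\le\mathcal C/R_0^6$. By the Cauchy–Schwarz inequality, the terms with $1_{\mathcal B}$ contribute $O(T_0(R_0^2+m))\sqrt{\mathcal C}/R_0^3$ to $\mathbb E_{\mathbb P}\Psi$.

4. *The change of measure.* The Gaussian transition kernels of $\mathbb P$ and $\mathbb Q$ differ only by the mean shifts $\eta\delta_l$. The chain rule and $M\succeq\frac{\beta^2}2I$ give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\eta^2\mathcal C/\beta^2$. The Cauchy–Schwarz inequality, with Hellinger distance bounded by $\sqrt{\mathrm{KL}}$, gives
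$$|\mathbb E_{\mathbb Q}\Psi-\mathbb E_{\mathbb P}\Psi|=O(T_0(R_0^6+m))\,\eta\sqrt{\mathcal C}/\beta.$$

Apply $(x+y)^2\le(1+\alpha/2)x^2+(1+2/\alpha)y^2$, with $x=|\delta_e|_M$ and $y$ the sum of the errors in items 1 and 2. Use $\sqrt{\mathcal C}\le1+\mathcal C$ in items 3 and 4. Choosing first $\Omega$ and $R_0$, and then $1/\eta$, polynomially large proves (17).

**Step 6: proof of (b).** Suppose that the formula is unsatisfiable. By (16), (17) and the choices of $T_0$ and $\alpha$, every window satisfies $\mathcal C/T_1\ge V^\circ+7\epsilon$. Summing over consecutive windows in (15) shows that every policy has $J\ge J^\circ+6\epsilon$.

Finally, multiply all costs and $J^\circ$ by $\Omega^3$. This enlarges the gap and gives $S,R\succeq I$. The matrix $A$ acts only on the source and its delay line. It is nilpotent, and its powers have polynomially bounded norms. So the instance is $\kappa$-bounded with $K_0=0$ and polynomial $\kappa$. All entries have polynomially bounded numerators and denominators.

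**Step 7: proof of (c).** Suppose that an efficient learner exists, even one that only competes with the best static gain. Run it on a simulation of the instance, with accuracy $\epsilon$ in the units used before rescaling. Let $T$ be a polynomially large multiple of $T_1$ beyond its threshold. For the returned policy, draw $t_0$ uniformly from $\{0,T_1,\dots,T-T_1\}$, simulate $\mathbb Q$, and evaluate $\Psi/T_0$.

If the formula is unsatisfiable, (16) shows that the mean is at least $V^\circ+8\epsilon$, whatever policy was returned. If it is satisfiable, then with probability at least $2/3$ the policy has $J_T\le J^\circ+\epsilon$. In that case, (15) and (17) show that the mean is at most $V^\circ+3\epsilon$.

The variance of $\Psi$ is polynomially bounded. By Chebyshev's inequality, polynomially many independent samples distinguish the two cases with high probability. Positive 1-in-3 SAT then lies in BPP, so NP ⊆ BPP. ∎
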